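\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\om}{\boldsymbol{\omega}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\kap}{\boldsymbol{\kappa}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\del}{\boldsymbol{\delta}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\Jh}{\hat{\mathbf{J}}}
\newcommand{\Jt}{\tilde{\mathbf{J}}}
\newcommand{\qv}{\vec{\mathbf{q}}_e}
\newcommand{\dqv}{\dot{\vec{\mathbf{q}}}_e}
\newcommand{\qw}{q_{w_e}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\e}{\mathbf{e}}

\begin{document}
\title{A Short Boundedness Proof for Adaptive Quaternion Sliding Mode Control of Quadrotors Under Corrected Hypotheses}
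\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Yazdanshenas and Faieghi that their adaptive quaternion sliding mode controller makes the tracking errors of a quadrotor globally uniformly ultimately bounded. The theorem is false as stated. Its proof relies on two premises that do not follow from its assumptions: (i) the commanded force is applied exactly, and (ii) the torque error due to inertia mismatch is bounded. Explicit examples show that neither can be deleted. With both added, we prove the conclusion for all positive design parameters and any mass mismatch. The proof consists of a two-line lemma on the adaptive gain and one Lyapunov computation per loop, with no generalized gradients. We also treat the actual thrust, which acts along the body axis. There the ultimate bound can be made arbitrarily small by fast adaptation and thin boundary layers, provided that the inertia is known or the attitude reference has bounded angular velocity and acceleration. As in the original work, the inertia is diagonal, and the results concern solutions along which the attitude reference and the error equations remain well defined.
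\end{abstract}

\section{Introduction}
\subsection{Motivation}
A quadrotor must reject disturbances of unknown size without holding its gains needlessly high. The adaptive quaternion sliding mode controller (AQSMC) of Yazdanshenas and Faieghi \cite{YF} does this with six switching gains that can rise and fall, and it performs well in flight tests. The main theoretical result, \cite[Theorem 4]{YF}, asserts that all tracking errors are globally uniformly ultimately bounded (GUUB) for every positive choice of the design parameters.

The proof in \cite{YF}, the only one we know, passes through Clarke gradients, two fixed-gain theorems, and a three-case analysis of the adaptation law. It meets three difficulties. First, the attitude sliding variable is discontinuous, whereas the Clarke chain rule requires a locally Lipschitz function. Second, the Lyapunov function contains the squared gain error and is claimed to enter a fixed ball. This cannot hold: with an exact model and no error or disturbance, a large gain stays constant forever. Third, the proof identifies the applied force with the commanded force, and it treats state-dependent uncertainty as bounded by a constant. The first two difficulties call for a different proof. The third affects the statement.

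\subsection{Contributions}
We do not prove the theorem as printed, because it is false. For diagonal inertia, and for solutions in the sense of Definition~\ref{def:sol}, we prove the following.
\begin{enumerate}[label=\roman*.]
\item If the commanded force is applied exactly and the inertia-mismatch torque is bounded, the full conclusion of \cite[Theorem 4]{YF} holds for all positive parameters (Theorem~\ref{th:main}). The original argument uses both hypotheses. Our whole proof is in Sections \ref{se:att} and \ref{se:six}.
\item With the actual thrust, the errors are GUUB with any prescribed bound if adaptation is fast enough and the boundary layers are thin enough. This requires either exact inertia or bounded reference angular velocity and acceleration (Theorem~\ref{th:real}).
\item Deleting either hypothesis in item i makes its conclusion false (Propositions \ref{pr:fall} and \ref{pr:spin}).
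\end{enumerate}
The simplification comes from one observation: when a sliding variable is large, its gain is either already large or growing fast. Adding the \emph{gain deficit} $\max\{K^\star-K,0\}$ to a Lyapunov function covers both cases at once. Since the deficit is bounded, nothing has to be proved about convergence of the gain.

\section{Related Work}
\subsection{Adaptive switching gains}
The adaptation law of \cite{YF} is a smoothed form of the law of Plestan et al.\ \cite{Plestan}, whose analysis uses a squared gain error and a separate overshoot estimate. Liao et al.\ \cite{Liao} use a Lyapunov function that is linear in $|s|$ and in the gain, for a different law with an added linear feedback term. Positive parts of the difference between an uncertainty and a nondecreasing gain appear in the estimates of Karafyllis and Krstic \cite{KK}. These are the closest precedents we know for Lemmas \ref{le:gain} and \ref{le:moving}.

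A constant bound on state-dependent uncertainty restricts the state in advance, as stressed in \cite{Roy,Li}. Those works avoid it by changing the adaptation law. Theorem~\ref{th:real} keeps the law and restricts its tuning.

\subsection{Quaternion and cascaded control}
The attitude sliding variable is due to Lopez and Slotine \cite{LS}, and our estimate \eqref{eq:qw} is a perturbed form of their computation on the sliding surface. Treating the attitude first and the thrust misalignment as a perturbation follows Lee et al.\ \cite{Lee} and Lopez \cite{Lopez}, who use fixed gains.

We also borrow three classical devices. One is the distance to a boundary layer as a Lyapunov function \cite{SL}. Another is the division of an oscillator's energy by its varying stiffness, as in the Sonin--P\'olya argument \cite[\S7.31]{Szego}. The third is Kato's inequality \cite{Kato}, of which Lemma~\ref{le:jump} is a one-dimensional form. No result of the cited works is assumed in our proofs.

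\section{Preliminaries}
\subsection{Notations}
We write $y_+=\max\{y,0\}$, and $\|\cdot\|$, $\|\cdot\|_1$, $\|\cdot\|_\infty$ for the Euclidean, sum, and maximum norms. The diagonal entries of a diagonal matrix $\mathbf M$ are $M_i$. The inertial basis is $\e_1,\e_2,\e_3$. The attitude is a unit quaternion $\mathbf q$ with rotation matrix $\mathbf R$, and $\mathbf b_3=\mathbf R\e_3$ is the thrust axis. Hats mark nominal values. The subscripts $q$ and $\xi$ mark the attitude and position loops, and we drop them when the loop is clear. Relations involving time derivatives hold almost everywhere.

\subsection{Quadrotor dynamics and control law}
The position $\bxi$, velocity $\bnu$, attitude $\mathbf q$, and angular velocity $\om$ obey
\begin{equation}\label{eq:plant}
\dot\bxi=\bnu,\qquad
\dot\bnu=-g\e_3+\mathbf f/m+\mathbf d_a,\qquad
\dot{\mathbf q}=\tfrac12\mathbf q\otimes(0,\om),\qquad
\J\dot\om=-\om\times\J\om+\boldsymbol\tau+\J\mathbf d_\alpha,
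\end{equation}
with thrust force $\mathbf f$, torque $\boldsymbol\tau$, and disturbances $\mathbf d_a,\mathbf d_\alpha$. The tracking errors are $\bxi_e=\bxi-\bxi_d$, $\bnu_e=\dot\bxi_e$, $\mathbf q_e=\mathbf q_d^*\otimes\mathbf q=(\qw,\qv)$, and $\om_e=\om-\om_d$.

We recall the AQSMC law of \cite{YF}. Let $\sigma=1$ if $\qw\ge0$ and $\sigma=-1$ otherwise. With positive diagonal $\Lam_q,\Lam_\xi$, set
\begin{equation}
\s_q=\om_e+\sigma\Lam_q\qv,\qquad \s_\xi=\bnu_e+\Lam_\xi\bxi_e .
\end{equation}
In each loop let $u_i=\tanh(s_i/\phi_i)$. The torque and the commanded force are
\begin{equation}\label{eq:law}
\boldsymbol\tau=\Jh\dot\om_d+\om\times\Jh\om-\Jh\bigl(\sigma\Lam_q\dqv+\mathbf K_q\mathbf u_q\bigr),\qquad
\kap=\hat m\bigl(g\e_3+\ddot\bxi_d-\Lam_\xi\bnu_e-\mathbf K_\xi\mathbf u_\xi\bigr).
\end{equation}
The force actually applied is the projection
\begin{equation}\label{eq:proj}
\mathbf f=(\kap\cdot\mathbf b_3)\mathbf b_3 .
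\end{equation}

The reference $\mathbf q_d$ represents $\mathbf R_d=[\mathbf b_{2_d}\times\mathbf b_{3_d},\,\mathbf b_{2_d},\,\mathbf b_{3_d}]$, where $\mathbf b_{3_d}=\kap/\|\kap\|$ and $\mathbf b_{2_d}$ is the unit vector along $\boldsymbol\chi=\mathbf b_{3_d}\times[\cos\psi_d,\sin\psi_d,0]^\top$. In \cite{YF}, $\|\kap\|$ is required to stay above a positive constant. If $\om_{R_d}$ is the body angular velocity of $\mathbf R_d$, then
\begin{equation}\label{eq:ref}
\om_d=\mathbf R^\top\mathbf R_d\,\om_{R_d},\qquad
\dot\om_d=-\om_e\times\om_d+\mathbf R^\top\mathbf R_d\,\dot\om_{R_d}.
\end{equation}

The gain matrices $\mathbf K_q,\mathbf K_\xi$ are diagonal, with
\begin{equation}\label{eq:adapt}
\dot K_i=\begin{cases}
\gamma_i|s_i|\tanh\bigl(|s_i|/\phi_i-\epsilon_i\bigr),&K_i>K_i^{\rm th},\\
\mu_i,&K_i\le K_i^{\rm th}.
\end{cases}
\end{equation}
All of $\gamma_i,\phi_i,\epsilon_i,\mu_i,K_i^{\rm th}$ are positive. In the notation of \cite{YF}, $\gamma_i$ is $\Gamma_{q_{ii}}\hat J_{ii}$ or $\Gamma_{\xi_{ii}}\hat m/m$.

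\subsection{Stability analysis}
We need two elementary facts about locally absolutely continuous (AC) functions of time.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item Two such functions that agree on a set have equal derivatives almost everywhere on it. This holds because a set of reals has only countably many isolated points. It lets us differentiate maxima and positive parts branch by branch.
\item Let $\beta>0$. If $\dot U\le-\beta$ whenever $t\ge t_1$ and $U>B$, then $U(t)\le\max\{B,\,U(t_1)-\beta(t-t_1)\}$ for $t\ge t_1$. Indeed, $\max\{U,B\}$ is nonincreasing, so $U(t)>B$ forces $U>B$ on all of $[t_1,t]$, and we integrate.
\end{enumerate}

\section{Problem Statement}
Put $\rho=\hat m/m$, $\Jt=\J-\Jh$, and
\[
\mathbf d=(\rho-1)(g\e_3+\ddot\bxi_d)+\mathbf d_a,\qquad
\del=\Jt\dot\om_d+\om\times\Jt\om .
\]
Substituting \eqref{eq:law} into \eqref{eq:plant} gives the error equations
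\begin{align}
\dot\bnu_e&=\mathbf d-\rho\Lam_\xi\bnu_e-\rho\mathbf K_\xi\mathbf u_\xi+(\mathbf f-\kap)/m,\label{eq:pos}\\
\J\dot\om_e&=\J\mathbf d_\alpha-\del-\sigma\Jh\Lam_q\dqv-\Jh\mathbf K_q\mathbf u_q,\label{eq:att}\\
\dot q_{w_e}&=-\tfrac12\qv\cdot\om_e,\qquad \dqv=\tfrac12(\qw\om_e+\qv\times\om_e).\label{eq:kin}
\end{align}

\begin{definition}\label{def:sol}
A \emph{solution} consists of AC errors and gains on $[0,\infty)$, with $K_i(0)\ge0$, that satisfy the closed-loop equations almost everywhere. At $K_i=K_i^{\rm th}$ we allow convex combinations of the two branches of \eqref{eq:adapt}, so that a gain can rest on its threshold.

The errors are \emph{GUUB with bound $B$} if, for each bounded set of initial errors and gains, the solutions under consideration have uniformly bounded errors on $[0,\infty)$, and errors of norm at most $B$ after a common finite time.
\end{definition}

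Like the error equations of \cite{YF}, this presupposes that $\kap$ and $\boldsymbol\chi$ do not vanish and that $\om_d$ is AC. We do not claim this for every initial state. For example, $\om_d$ can jump when a position gain lands on its threshold.

\smallskip
\noindent\textbf{Problem Statement:} \textit{Decide when the errors $\bxi_e,\bnu_e,\mathbf q_e,\om_e$ are GUUB under the following assumptions of \cite{YF}.}

\begin{assumption}\label{as:1}
$\bxi_d\in C^4$ and $\psi_d\in C^2$ are bounded, together with their derivatives up to these orders.
\end{assumption}
\begin{assumption}\label{as:2}
$m,\hat m$ are positive constants, and $\J,\Jh$ are constant positive diagonal matrices.
\end{assumption}
\begin{assumption}\label{as:3}
$\mathbf d_a$ and $\mathbf d_\alpha$ are measurable and bounded.
\end{assumption}

Diagonal inertia is the principal-axes convention of \cite[Section II-B]{YF}, and our proofs use it. Our constants depend on the trajectory and disturbances only through their bounds, so all estimates are uniform in the initial time.

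The argument of \cite{YF} relies on two further premises, which we make explicit.
\begin{enumerate}[label=(H\arabic*),leftmargin=*]
\item \emph{Ideal thrust:} the applied force is $\mathbf f=\kap$, in place of \eqref{eq:proj}.
\item \emph{Bounded inertia mismatch:} $\|\del\|$ is at most a fixed, possibly unknown, constant along the solutions considered.
\end{enumerate}
There, (H1) enters when the position Lyapunov function is differentiated. Premise (H2) is implied by the choice of a constant gain $\mathbf K_q^\star$ that dominates the lumped uncertainty. It is automatic if $\Jt=\mathbf 0$, and is otherwise a hypothesis on closed-loop signals. The corresponding choice of $\mathbf K_\xi^\star$ in \cite{YF} presupposes a bound on $\bnu_e$ when $\hat m\ne m$. We do not need that bound.

We treat the attitude loop first, then the full system under (H1), and then the projected thrust \eqref{eq:proj}.

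\section{Attitude Control}\label{se:att}
We begin with the gain estimate that both loops share. In each loop, set
\[
\gamma=\min_i\gamma_i,\qquad r=\max_i\phi_i(1+\epsilon_i),\qquad \ell=r\max_i\gamma_i .
\]
Let $t_0$ be the largest of the six numbers $K_i^{\rm th}/\mu_i$. Then
\begin{gather}
K_i\ge0,\qquad \dot K_i\ge-\gamma_ir,\label{eq:G1}\\
|s_i|\ge r\quad\Longrightarrow\quad |u_i|\ge\tfrac12,\ \text{ and }\ \dot K_i\ge\tfrac12\gamma_i|s_i|\ \text{ if }t\ge t_0.\label{eq:G2}
\end{gather}
To see this, note that a gain below its threshold rises at rate $\mu_i$. It therefore stays nonnegative, and $K_i\ge K_i^{\rm th}$ from $t_0$ on. The first branch of \eqref{eq:adapt} is negative only when $|s_i|<r$, which gives \eqref{eq:G1}. Where $K_i=K_i^{\rm th}$ we have $\dot K_i=0$ by (C1), and this is impossible for $|s_i|\ge r$ because both branches are then positive. So the first branch applies in \eqref{eq:G2}, and $\tanh1>\frac12$ gives both bounds.

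\begin{lemma}[Gain deficit]\label{le:gain}
Given $A,c>0$, let $D_i=(A/c-K_i)_+$ and $S=r+2A/\gamma$. Then $0\le D_i\le A/c$, $\dot D_i\le\ell$, and
\[
\dot D_i-cK_i\le-A\qquad\text{whenever } t\ge t_0 \text{ and } |s_i|\ge S.
\]
\end{lemma}
\begin{proof}
The first two claims follow from \eqref{eq:G1}. If $K_i\ge A/c$, then $\dot D_i=0$ and $cK_i\ge A$. Otherwise $\dot D_i=-\dot K_i\le-\gamma S/2\le-A$ by \eqref{eq:G2}.
\end{proof}

To avoid differentiating the discontinuous variable $\s_q$, we use its continuous substitute
\begin{equation}\label{eq:z}
z_i=\sgn(\omega_{e_i})\,\bigl(|\omega_{e_i}|-\Lambda_i\bigr)_+ .
\end{equation}
Since $|s_i-\omega_{e_i}|\le\Lambda_i$ for either value of $\sigma$, we have
\begin{equation}\label{eq:zfacts}
z_iu_i\ge0,\qquad |s_i|\ge|z_i|,\qquad \|\om_e-\z\|\le\tr\Lam,\qquad \tfrac{d}{dt}z_i^2=2z_i\dot\omega_{e_i}.
\end{equation}

\begin{theorem}[AQSMC attitude control]\label{th:att}
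Under Assumptions \ref{as:1}--\ref{as:3} and (H2), the errors $\mathbf q_e$ and $\om_e$ are GUUB for all positive design parameters.
\end{theorem}
\begin{proof}
Let $\mathbf W=\J(\Jh\Lam)^{-1}$ and $x=(\z^\top\mathbf W\z)^{1/2}$. By \eqref{eq:att},
\[
x\dot x=\z^\top(\Jh\Lam)^{-1}(\J\mathbf d_\alpha-\del)-\sigma\z\cdot\dqv-\sum_iK_iz_iu_i/\Lambda_i .
\]
By \eqref{eq:kin} and $\z\cdot\om_e\ge0$,
\[
2\sigma\z\cdot\dqv=|\qw|\,\z\cdot\om_e+\sigma\z\cdot\bigl(\qv\times(\om_e-\z)\bigr)\ge-\|\z\|\tr\Lam .
\]
So the first two terms of $x\dot x$ total at most $ax$ for a constant $a>0$. Every term of the sum is nonnegative, so $\dot x\le a$.

Let $j$ maximize $|z_j|$. Then $|s_j|\ge|z_j|\ge\theta x$ with $\theta=(\tr\mathbf W)^{-1/2}$. Keeping only the $j$-th term of the sum and using \eqref{eq:G2} gives
\[
\dot x\le a-cK_j\quad\text{whenever }\theta x\ge r,\qquad\text{where } c=\theta/(2\tr\Lam).
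\]
Apply Lemma~\ref{le:gain} with $A=a+2\ell+1$, and put $U=x+D_1+D_2+D_3$. Then $\dot U\le a+3\ell$ always. If $t\ge t_0$ and $U>S/\theta+3A/c$, then $\theta x>S$, and so
\[
\dot U\le a+2\ell+(\dot D_j-cK_j)\le-1 .
\]
By (C2), $x$ is GUUB, and by \eqref{eq:zfacts} so is $\om_e$. Finally, $\|\mathbf q_e\|=1$.
\end{proof}

At $\qw=0$ these estimates hold for both values of $\sigma$. They therefore also cover Filippov solutions that slide along that set.

\section{6-DOF Flight Control}\label{se:six}
We can now prove the corrected form of \cite[Theorem 4]{YF}.

\begin{theorem}[AQSMC 6-DOF flight control with ideal thrust]\label{th:main}
Under Assumptions \ref{as:1}--\ref{as:3}, (H1), and (H2), the errors $\bxi_e$, $\bnu_e$, $\mathbf q_e$, and $\om_e$ are GUUB for all positive design parameters.
\end{theorem}
\begin{proof}
Theorem~\ref{th:att} covers the attitude. Under (H1) the three axes of \eqref{eq:pos} decouple. Fix one, and write $y=\xi_{e_i}$, $v=\dot y$, $\lambda=\Lambda_i$, $K=K_i$, $s=v+\lambda y$, and $T(\cdot)=\tanh(\cdot/\phi_i)$.

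Let $N=\rho K+\ell/\lambda$. The added constant ensures that $\dot N\ge-\rho\ell\ge-\rho\lambda N$. Equation \eqref{eq:pos} becomes
\[
\dot v=w-\rho\lambda v-NT(s),
\]
where $w=d_i+(\ell/\lambda)T(s)$ is bounded. Define
\[
H=\frac{v^2}{2N}+\int_0^yT(\lambda\zeta)\,d\zeta,\qquad \Psi=v\bigl(T(v+\lambda y)-T(\lambda y)\bigr)\ge0 .
\]
Using $vw\le w^2/(\rho\lambda)+\rho\lambda v^2/4$, we obtain
\begin{equation}\label{eq:H}
\dot H=\frac{vw-\rho\lambda v^2}{N}-\frac{\dot Nv^2}{2N^2}-\Psi
\le\frac{w^2}{\rho\ell}-\frac{\rho\lambda v^2}{4N}-\Psi .
\end{equation}
Also $\dot s=w+kv-NT(s)$ with $k=(1-\rho)\lambda$. Hence, for $|s|>r$,
\begin{equation}\label{eq:s}
\frac{d}{dt}|s|\le|w|+|kv|-\frac N2\le|w|+\frac{k^2v^2}{N}-\frac N4 .
\end{equation}
Set $x=(|s|-r)_++MH$ with $M=1+4k^2/(\rho\lambda)$, so that \eqref{eq:H} absorbs the $v^2$ term of \eqref{eq:s}. For a constant $a>0$,
\[
\dot x\le a-\Psi\quad\text{always},\qquad \dot x\le a-\rho K/4\quad\text{whenever }|s|>r .
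\]

Apply Lemma~\ref{le:gain} with $c=\rho/4$ and $A=a+1$, and put $U=x+D_i$. Then $\dot U\le a+\ell-\Psi$ always, and $\dot U\le-1$ if $t\ge t_0$ and $|s|\ge S$. If instead $|s|<S$ and $\lambda|y|\ge2S$, then
\[
\Psi\ge(\lambda|y|-S)\bigl(T(2S)-T(S)\bigr),
\]
which exceeds $a+\ell+1$ for large $|y|$. Thus, for $t\ge t_0$, we have $\dot U\le-1$ outside a fixed compact set of $(y,v)$. Since $N\ge\ell/\lambda$ and $0\le D_i\le A/c$, the function $U$ lies between two continuous, radially unbounded functions of $(y,v)$ alone. Now (C2) completes the proof.
\end{proof}

\section{6-DOF Flight Control with Projected Thrust}\label{se:real}
This section goes beyond Theorem~\ref{th:main} and is not needed for it. With the thrust \eqref{eq:proj}, the attitude error must become small, and we must follow $\s_q$ through its jumps.

Call $x$ \emph{upper AC} if there is a locally integrable $h\ge0$ with $x(t)-x(t')\le\int_{t'}^th$ for all $t'\le t$. Such a function is an AC function plus a nonincreasing one. By Lebesgue's theorem on monotone functions, it is differentiable almost everywhere and $x(t)-x(t')\le\int_{t'}^t\dot x$. The class is closed under sums and under applying nondecreasing Lipschitz functions. Hence (C1) and (C2) remain valid for it.

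\begin{lemma}[Downward jumps]\label{le:jump}
Along any solution, $V=\s_q^\top\Lam_q^{-1}\s_q$ is upper AC, and $\dot V=2\s_q^\top\Lam_q^{-1}(\dot\om_e+\sigma\Lam_q\dqv)$.
\end{lemma}
\begin{proof}
By \eqref{eq:kin}, $y=\dot q_{w_e}$ is AC and $V=\om_e^\top\Lam^{-1}\om_e+\qv^{\,\top}\Lam\qv-4\sigma y$. So it suffices to show
\[
\sigma(t)y(t)-\sigma(t')y(t')\ge-\int_{t'}^t|\dot y|\qquad(t'<t).
\]
This is clear if $\sigma(t)=\sigma(t')$. Otherwise the mean value theorem gives $t^*\in(t',t)$ with $\sigma(t)y(t^*)>0$. The left side is then
\[
\sigma(t)\bigl(y(t)+y(t')\bigr)\ge-|y(t)-y(t^*)|-|y(t^*)-y(t')|,
\]
as required. The formula for $\dot V$ follows from (C1) on the sets $\{\sigma=1\}$ and $\{\sigma=-1\}$.
\end{proof}

To handle uncertainty that grows with the state, we let the target gain in the deficit grow with the state too.

\begin{lemma}[State-dependent gain deficit]\label{le:moving}
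Fix one loop and positive constants $b,c,\theta,x_0$ and $\beta\le b$ such that
\begin{equation}\label{eq:tune}
c\theta\gamma\ge20b^2,\qquad 60br\le\beta\theta x_0 .
\end{equation}
Let $x\ge0$ be upper AC on $[t_1,\infty)$. Suppose that at almost every time with $x>x_0$, one of the following holds:
\begin{enumerate}[label=(\alph*)]
\item $\dot x\le-\beta x$;
\item $|s_j|\ge\theta x$ and $\dot x\le bx-cK_j$ for some $j$.
\end{enumerate}
Then $x$ is bounded, and $x\le4x_0$ after a finite time. Both conclusions are uniform for bounded $t_1$ and $x(t_1)$.
\end{lemma}
\begin{proof}
In both cases $\dot x\le bx$, so $x$ grows at most exponentially and we may assume $t_1\ge t_0$. Let $p=10b/\theta$ and
\[
U=x+\sum_i(x-pK_i/\gamma_i)_+,\qquad\text{so that } x\le U\le4x .
\]
With $I=\{i:x>pK_i/\gamma_i\}$, we have $\dot U=(1+|I|)\dot x-p\sum_{i\in I}\dot K_i/\gamma_i$. Suppose $x>x_0$, so that $\theta x\ge r$. We use \eqref{eq:G1} and \eqref{eq:G2}.

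If (a) holds, then $\dot U\le-\beta x+3pr$. If (b) holds with $j\notin I$, then $cK_j\ge c\gamma x/p\ge2bx$, so (a) holds as well. If (b) holds with $j\in I$, then
\[
\dot U\le4bx-p\theta x/2+2pr=-bx+2pr .
\]
Since $3pr\le\beta x_0/2$, we get $\dot U\le-\beta x_0/2$ whenever $U>4x_0$. Apply (C2).
\end{proof}

\begin{theorem}[AQSMC 6-DOF flight control with projected thrust]\label{th:real}
Let $\mathbf f$ be given by \eqref{eq:proj}, under Assumptions \ref{as:1}--\ref{as:3}. Suppose that either $\Jt=\mathbf 0$, or $\|\om_{R_d}\|$ and $\|\dot\om_{R_d}\|$ are at most a constant $\bar\omega$ along the solutions considered. Fix $\Lam_q$, $\Lam_\xi$, and $B>0$. If, in each loop, $\gamma$ is large enough and $r$ is small enough, then $\bxi_e$, $\bnu_e$, $\qv$, and $\om_e$ are GUUB with bound $B$.

The required values depend only on $B$, $\Lam_q$, $\Lam_\xi$, the constants and bounds in the model and assumptions, and, for the attitude loop alone, $\bar\omega$.
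\end{theorem}
\begin{proof}
We apply Lemma~\ref{le:moving} three times. Each time, $b,c,\theta,\beta,x_0$ are independent of $\gamma$, $r$, and the initial state. So \eqref{eq:tune}, and with it $\theta x_0\ge r$, holds for large $\gamma$ and small $r$. The times $t_1,t_2,t_3$ below are uniform on bounded sets of initial states.

\textit{Step 1: the attitude uncertainty becomes bounded.} By \eqref{eq:att},
\begin{equation}\label{eq:w}
\dot\om_e+\sigma\Lam\dqv=\mathbf w-\J^{-1}\Jh\mathbf K\mathbf u,\qquad
\mathbf w=\mathbf d_\alpha+\J^{-1}\bigl(\sigma\Jt\Lam\dqv-\del\bigr).
\end{equation}
If $\Jt=\mathbf 0$, then $\mathbf w=\mathbf d_\alpha$ and we set $t_1=0$. Otherwise take $x=(\z^\top\J\z)^{1/2}$ with $\z$ from \eqref{eq:z}, so that
\[
x\dot x=\z\cdot\bigl(\J\mathbf d_\alpha-\del-\sigma\Jh\Lam\dqv\bigr)-\sum_i\hat J_iK_iz_iu_i .
\]
For $x>1$, the vectors $\om$, $\dot\om_d$, and $\dqv$ are $O(x)$ by \eqref{eq:ref}, \eqref{eq:kin}, and \eqref{eq:zfacts}. Moreover $\z-\om$ is bounded, so
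\[
\z\cdot(\om\times\Jt\om)=(\z-\om)\cdot(\om\times\Jt\om)=O(x^2).
\]
Thus (b) holds for some $b$, with $j$ maximizing $|z_j|$, $\theta=(\tr\J)^{-1/2}$, and $c=\frac\theta2\min_i\hat J_i$. Lemma~\ref{le:moving} with $x_0=1$ and $\beta=b$ gives $x\le4$ from some time $t_1$ on. In either case, $\|\mathbf w\|$ is bounded after $t_1$ by a constant independent of $\gamma$, $r$, and the initial state.

\textit{Step 2: the attitude error becomes small.} Fix $\eta\in(0,\frac17]$ and let $\lambda=\min_i\Lambda_i$. Choose $x_0>0$ so that $\sqrt V\le4x_0$ implies $\|\s\|\le\lambda\eta/2$. By Lemma~\ref{le:jump} and \eqref{eq:w}, $x=\max\{\sqrt V,x_0\}$ is upper AC, and for $x>x_0$,
\[
\dot x\le\|\Lam^{-1/2}\mathbf w\|-\frac1x\sum_i\frac{\hat J_i}{J_i\Lambda_i}K_is_iu_i .
\]
After $t_1$ the first term is at most $bx_0$ for a suitable $b$. So (b) holds with $j$ maximizing $|s_j|$, $\theta=(\tr\Lam^{-1})^{-1/2}$, and $c=\frac\theta2\min_i\hat J_i/(J_i\Lambda_i)$. Lemma~\ref{le:moving} with $\beta=b$ gives $\|\s\|\le\lambda\eta/2$ from some time $t_2$ on. Then
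\begin{equation}\label{eq:qw}
\frac{d}{dt}|\qw|=\tfrac12\bigl(\qv^{\,\top}\Lam\qv-\sigma\qv\cdot\s\bigr)\ge\tfrac14\lambda\eta^2
\qquad\text{whenever }\|\qv\|>\eta .
\end{equation}
Apply (C2) to $1-|\qw|$. From $t_3=t_2+4/(\lambda\eta^2)$ on, we have $\|\qv\|\le\eta$ and $\|\om_e\|\le2\eta\tr\Lam$.

\textit{Step 3: the position error becomes small.} Since $\|\mathbf f\|\le\|\kap\|$, the derivative of $(\bxi_e,\bnu_e,\mathbf K_\xi)$ grows at most linearly in these variables. Gronwall's inequality bounds them on $[0,t_3]$. After $t_3$, because $\mathbf f$ is the multiple of $\mathbf b_3$ closest to $\kap$,
\[
\|\mathbf f-\kap\|_1\le\sqrt3\,\|\kap\|\,\|\mathbf b_3-\mathbf b_{3_d}\|\le2\sqrt3\,\|\qv\|\,\|\kap\|\le\tfrac12\|\kap\|_1 .
\]
In the position loop take $x=\max\{\|\s\|_1,\frac12\|\Lam\bxi_e\|_\infty\}$, so that $\|\bnu_e\|_\infty\le3x$. Fix $x_0>0$.

Where $x=\frac12\Lambda_i|\xi_{e_i}|$, the equation $\dot\xi_{e_i}=s_i-\Lambda_i\xi_{e_i}$ gives $\dot x\le-\frac12\Lambda_ix$. Where $x=\|\s\|_1$, equations \eqref{eq:pos} and \eqref{eq:law} give constants $C,C'$ with
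\[
\dot x\le C(1+x)-\rho\|\mathbf K\mathbf u\|_1+\frac{\|\kap\|_1}{2m}\le C'(1+x)-\frac\rho2\|\mathbf K\mathbf u\|_1 .
\]
So for $x>x_0$, either (a) or (b) holds, with $j$ maximizing $|s_j|$ and
\[
b=C'(1+1/x_0),\qquad \theta=\tfrac13,\qquad c=\rho/4,\qquad \beta=\min\{b,\tfrac12\min_i\Lambda_i\}.
\]
Lemma~\ref{le:moving} gives $x\le4x_0$ after a finite time. Taking $\eta$ and this $x_0$ small enough yields the bound $B$.
\end{proof}

For $\Jt\ne\mathbf 0$, the bound $\bar\omega$ concerns a closed-loop signal, and we do not derive it. We also do not determine how far the tuning conditions can be relaxed. Step 2 uses the exact switch $\sigma$, as in Definition~\ref{def:sol}. It makes no claim about measurement noise near $\qw=0$, which is known to defeat memoryless switches \cite{Mayhew}.

\section{Counterexamples}\label{se:counter}
The statement of \cite[Theorem 4]{YF} refers both to the projection \eqref{eq:proj} and to the identity $\mathbf f=\kap$, although in general only one of them can hold. We refute it under each reading. Both examples satisfy Assumptions \ref{as:1}--\ref{as:3} and $\|\kap\|\ge mg$, and both have a smooth attitude reference.

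\subsection{Free fall with projected thrust}
\begin{proposition}\label{pr:fall}
Use \eqref{eq:proj}, an exact model, and any positive parameters such that $\epsilon_2\phi_2=\Lambda_2/\sqrt2$ in the attitude loop. Then a constant disturbance produces a solution with $\del=\mathbf 0$ and unbounded $\bxi_e$.
\end{proposition}
\begin{proof}
Let $\bxi_d$, $\psi_d$, and $\mathbf d_a$ vanish. Start the attitude gains $K_i$ above their thresholds, and set $\mathbf d_\alpha=K_2(0)\tanh(\epsilon_2)\e_2$. We check that
\[
\mathbf q=\tfrac1{\sqrt2}(1,0,1,0),\qquad\om=\mathbf 0,\qquad\bxi=-\tfrac12gt^2\e_3
\]
gives a solution. Both $\bnu_e$ and $\s_\xi$ are nonpositive multiples of $\e_3$, and the position gains are nonnegative. So $\kap$ is a multiple of $\e_3$ with coefficient at least $mg$, whence $\mathbf R_d=\mathbf I$, $\mathbf q_e=\mathbf q$, and $\om_d=\mathbf 0$.

Since $\mathbf b_3=\e_1$, we have $\mathbf f=\mathbf 0$, and the vehicle falls freely. Finally, $\s_q=\epsilon_2\phi_2\e_2$. So the attitude gains are constant by \eqref{eq:adapt}, and $\boldsymbol\tau=-\J\mathbf d_\alpha$ holds the attitude fixed.
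\end{proof}

Thus (H1) cannot be deleted from Theorem~\ref{th:main}, and Theorem~\ref{th:real} needs some restriction on the tuning.

\subsection{Unbounded rate error with ideal thrust}
\begin{proposition}\label{pr:spin}
Assume (H1), $\hat m=m$, and no disturbances, and let $\Jt$ be a nonzero multiple of the identity. There is a desired trajectory such that, for all positive parameters, every solution with $\bxi_e(0)=\bnu_e(0)=\mathbf 0$ has unbounded $\om_e$.
\end{proposition}
\begin{proof}
Take $\psi_d=0$ and $\bxi_d=g[-2\cos t,\;e^{-t},\;-2\sin t]^\top$ for $t\ge0$. Since $\dot\s_\xi=-\mathbf K_\xi\mathbf u_\xi$, the position errors remain zero, and
\[
\kap=mg\,[2\cos t,\;e^{-t},\;1+2\sin t]^\top .
\]
Hence $\mathbf b_{2_d}$ is the unit vector along $[0,\;1+2\sin t,\;-e^{-t}]^\top$. Whenever $\sin t=-\frac12$,
\begin{equation}\label{eq:fast}
\|\om_d\|\ge\|\dot{\mathbf b}_{2_d}\|=\sqrt3\,e^t .
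\end{equation}
Since $\om\times\Jt\om=\mathbf 0$, equation \eqref{eq:att} reads
\[
\frac{d}{dt}\bigl(\J\om_e+\Jt\om_d\bigr)=-\Jh\bigl(\sigma\Lam_q\dqv+\mathbf K_q\mathbf u_q\bigr).
\]
If $\om_e$ were bounded, then $\s_q$ and $\dqv$ would be bounded, and $\mathbf K_q=O(1+t)$ by \eqref{eq:adapt}. Integration would give $\om_d=O(1+t^2)$, contradicting \eqref{eq:fast}.
\end{proof}

The same proof applies to Filippov solutions. These exist for all time here, because the equations grow at most linearly in $(\om_e,\mathbf K_q)$ on bounded time intervals. Thus (H2) cannot be deleted either, however small the inertia mismatch.

\section{Conclusion}
The boundedness theorem for AQSMC in \cite{YF} fails as stated. For diagonal inertia and well-defined solutions, it holds for all positive parameters once ideal thrust and a bounded inertia-mismatch torque are assumed. A one-sided gain deficit and a continuous substitute for the attitude sliding variable make its proof elementary. The same idea handles the actual thrust under tuning conditions, given exact inertia or a reference with bounded angular velocity and acceleration. The counterexamples concern the mathematical guarantee and do not bear on the flight experiments of \cite{YF}. A guarantee for uncertain inertia with no hypothesis on closed-loop signals is left for future work.

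\end{document}
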